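# Smoothing Newton-Like Methods for Degenerate Systems of Equalities and Inequalities under Weak Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton-like method for nonlinear systems of equalities and scalar or matrix inequalities. Each iteration solves one linear system, by a truncated singular value decomposition, and performs at most one line search. Let $S$ be the solution set and $r$ the residual. Every accumulation point of the iterates is stationary for $r^2$. If some accumulation point is a solution near which the Jacobian is Lipschitz and $\operatorname{dist}(x,S)^2=o(r(x))$, then the whole sequence converges Q-quadratically. No rank condition is needed, and the Lipschitz error bound may fail. With $O$ in place of $o$, no deterministic method using local information can guarantee superlinear convergence. A second method treats $c(x)\in K$ for any $C^1$ mapping $c$ and any closed convex set $K$ whose smoothed projection can be evaluated. It uses one singular value decomposition per iteration, and converges Q-superlinearly if some accumulation point is a solution satisfying the Lipschitz error bound.

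**AMS subject classifications:** 65K05, 90C30

**Key words:** Nonlinear equalities and inequalities, matrix inequalities, smoothing Newton method, error bound, global convergence, quadratic convergence.

## 1. Introduction

This paper is concerned with the system

$$
c_i(x)=0,\quad i\in E,\qquad c_i(x)\le 0,\quad i\in I, \tag{1.1}
$$

where $x\in\mathbb R^n$ and $E,I$ partition $\{1,\dots,m\}$. We also treat two extensions. The first is

$$
c_E(x)=0,\qquad G(x)\preceq 0, \tag{1.2}
$$

where $G(x)$ is a symmetric $p\times p$ matrix. The second is

$$
c(x)\in K, \tag{1.3}
$$

where $K\subset\mathbb R^m$ is closed and convex. System (1.1) is (1.2) with a diagonal $G$, and (1.2) is (1.3) with $c=(c_E,G)$ and $K=\{0\}\times\{Y:Y\preceq0\}$. The mapping $c$ is always continuously differentiable, and the solution set $S$ is nonempty. The residual is

$$
r(x)=\operatorname{dist}(c(x),K).
$$

Newton methods for these systems usually solve a convex program at each step. Robinson [2] and Burke and Ferris [3] proved quadratic convergence of such methods under a regularity condition. For equations, Yamashita and Fukushima [4] showed that regularity can be replaced by the local Lipschitz error bound

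$$
\operatorname{dist}(x,S)\le\kappa\, r(x). \tag{1.4}
$$

Kanzow, Yamashita and Fukushima [5] and Facchinei, Fischer and Herrich [6] obtained corresponding results for constrained equations, with quadratic or linear programs as subproblems. A variant in [5] uses linear systems but requires a stronger error bound. Trust-region methods for a least-squares reformulation of (1.1) are analyzed under an error bound in [7]. Under Hölder-type conditions, superlinear rates with convex subproblems were proved by Hu, Li and Yang [8]. For generalized equations, Lee and Wright [9] obtain superlinear rates for error bound exponents above $1/2$, and a quadratic rate for exponent $1$.

Smoothing methods [10–12] avoid constrained subproblems. Yang, Chen and Tong [1] applied this approach to (1.1), using one linear system and one line search per iteration. Their main result [1, Theorems 4.2 and 4.3] asserts global and quadratic convergence. It assumes $m\le n$, a bounded level set, Lipschitz gradients, full row rank of the smoothed Jacobians, and full row rank of every generalized Jacobian at the limit. The last condition cannot hold when $I\ne\emptyset$; see Remark 4.1.

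Two later methods based on linear systems are closest to ours. Charisopoulos and Davis [13] obtain superlinear or quadratic convergence with up to $n$ linear systems per step. They assume (1.4) together with a semismoothness condition that is uniform along $S$. Xiao, Wang, Tang and Toh [14] obtain quadratic convergence with one linear system and one projection per step. They allow nonconvex sets, but assume constraint nondegeneracy.

Our aim is to keep one linear system per iteration, remove all rank conditions, and weaken (1.4) itself. We modify the method of [1] and prove the following results, which to our knowledge are new.

- For (1.1) and (1.2), suppose that the iterates accumulate at a solution $x^*$, that $c'$ is Lipschitz near $x^*$, and that
$$
\operatorname{dist}(x,S)^2=o(r(x))\quad\text{as }x\to x^*. \tag{1.5}
$$
Then they converge Q-quadratically (Theorem 4.2). Condition (1.5) covers every Hölder error bound with exponent above $1/2$, and is strictly weaker than (1.4).
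- If $o$ is replaced by $O$ in (1.5), no deterministic method using local information guarantees superlinear convergence, even for one convex inequality in one variable (Theorem 5.1).
- For (1.3), with any closed convex $K$ and merely $C^1$ data, suppose that the iterates accumulate at a solution where (1.4) holds. Then they converge Q-superlinearly (Theorem 4.3). This method evaluates a smoothing of the projection onto $K$, and searches among the truncated solutions of one linear system.

Several ingredients are borrowed. The smoothing is that of [10, 12]. Newton steps with truncated Jacobians are studied in [15]. The square root of a residual is used to identify active constraints in [16]. Fast trial steps are combined with a safe fallback step in [5, 13, 14], and our estimate of the path length is of Łojasiewicz type [17].

The main idea is to compare each step with the eventual limit of the sequence, instead of the nearest solution. The acceptance tests keep this limit within a constant multiple of the smoothing parameter. At that scale, the limit almost solves the smoothed Newton equation, however degenerate the system is.

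Section 2 develops the properties of the smoothing functions. Section 3 states the algorithms, and Section 4 proves their convergence. Section 5 contains an example, the lower bound and concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The space containing the values of $G$ carries the Frobenius norm. The identity is $\mathrm{Id}$, and $\Pi_K$ is the projection onto $K$. The letter $C$ denotes constants that may change from line to line.

## 2. The smoothing functions and their properties

Let $f(y)=\frac12\operatorname{dist}(y,K)^2$. This function is convex, and its gradient $N=\mathrm{Id}-\Pi_K$ is $1$-Lipschitz. For $u>0$ define

$$
\Phi(u,y)=\int_{\mathbb R^m}N(y-us)\rho(s)\,ds,\qquad \rho(s)=\prod_{i=1}^m\frac{e^{-s_i}}{(1+e^{-s_i})^2}. \tag{2.1}
$$

For (1.1), $\Phi_i=y_i$ if $i\in E$, and $\Phi_i=u\ln(1+e^{y_i/u})$ if $i\in I$. This is the smoothing function used in [1].

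For a continuous function $F$ of polynomial growth, put

$$
F^\rho(u,h)=\int F(h-us)\rho(s)\,ds=u^{-m}\int F(z)\rho\Big(\frac{h-z}{u}\Big)dz .
$$

The first and second derivatives of $\rho$ are bounded by $C\rho$. Differentiating the last integral shows that $F^\rho$ is $C^2$ for $u>0$. It also shows that each partial derivative of order $j\in\{1,2\}$ in $(u,h)$ satisfies

$$
|\partial^jF^\rho(u,h)|\le Cu^{-j}\int|F(h-us)|(1+\|s\|)^2\rho(s)\,ds. \tag{2.2}
$$

In particular, $\Phi=\nabla_y f^\rho$ is $C^1$. We denote its partial derivatives by $\Phi_u$ and $\Phi_y$.

Fix $y^*\in K$. Let $T$ be the tangent cone to $K$ at $y^*$, let $\mathcal L=T\cap(-T)$, and let $Q$ be the orthogonal projector onto $\mathcal L^\perp$. Set $\omega(0)=0$ and

$$
\omega(t)=\sup\{t^{-1}\operatorname{dist}(y^*+th,K):h\in T,\ \|h\|\le1\},\qquad t>0. \tag{2.3}
$$

**Lemma 2.1.** *The function $\omega$ is nondecreasing, $\omega\le1$, and $\omega(t)\to0$ as $t\downarrow0$. For every $h$,*

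$$
\operatorname{dist}(h,T)\le\operatorname{dist}(y^*+h,K)\le\operatorname{dist}(h,T)+\|h\|\omega(\|h\|)\le\|Qh\|+\|h\|\omega(\|h\|). \tag{2.4}
$$

*Proof.* The quantity under the supremum in (2.3) is $\operatorname{dist}(h,(K-y^*)/t)$. The sets $(K-y^*)/t$ contain $0$ and increase as $t$ decreases, and their union is dense in $T$. Dini's theorem then gives the first assertion. The three inequalities in (2.4) follow respectively from $K-y^*\subset T$, from $\|\Pi_Th\|\le\|h\|$, and from $\mathcal L\subset T$. □

For an orthogonal projector $Q$ and a number $w>0$, we call a linear map $W$ a *$(Q,w)$-weight* if

$$
w\|Qv\|\le\|Wv\|\le\|Qv\|\quad\text{for all }v.
$$

Such a map satisfies $W=WQ$.

**Lemma 2.2.** *Let $\Lambda\ge1$. There are $w>0$ and a function $\bar\omega$, with $\bar\omega(u)\to0$ as $u\downarrow0$, for which the following holds. Whenever $u>0$ and $\|h\|\le\Lambda u$, there is a $(Q,w)$-weight $W$ such that, at the point $(u,y^*+h)$,*

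$$
\|\Phi_y-W\|\le\bar\omega(u),\qquad \|\Phi-u\Phi_u-Wh\|\le u\,\bar\omega(u). \tag{2.5}
$$

*If $\omega(t)=O(t^\alpha)$ for some $\alpha>0$, then $\bar\omega(u)=O(u^\alpha)$.*

*Proof.* Put $f_T=\frac12\operatorname{dist}(\cdot,T)^2$, $\Psi=\nabla_hf_T^\rho$ and $W=\Psi_h(u,h)$. The mapping $\Psi$ is positively homogeneous of degree one in $(u,h)$, so Euler's identity gives

$$
\Psi-u\Psi_u=Wh. \tag{2.6}
$$

Since $\nabla f_T$ is Lipschitz, it is differentiable almost everywhere, and

$$
W=\Psi_h(1,h/u)=\int\nabla^2f_T(h/u-s)\rho(s)\,ds .
$$

Thus $W$ is symmetric and $0\preceq W\preceq \mathrm{Id}$.

We claim that $\ker W=\mathcal L$. The function $f_T$ is invariant under translations in $\mathcal L$, so $\mathcal L\subset\ker W$. Conversely, let $Wv=0$. Since $\rho>0$, we have $v^T\nabla^2f_T\,v=0$ almost everywhere. By Fubini's theorem and continuity, the Lipschitz function $\langle v,\nabla f_T(\cdot)\rangle$ is constant on every line parallel to $v$. On the line through the origin it is zero. Hence $f_T(tv)=0$ for all real $t$, which means that $v\in\mathcal L$.

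The matrix $W$ depends continuously on $h/u$, which ranges over a compact ball. Its eigenvalues on $\mathcal L^\perp$ therefore have a common lower bound $w>0$. So $W$ is a $(Q,w)$-weight.

Now let $F(z)=f(y^*+z)-f_T(z)$. Both $\operatorname{dist}(z,T)$ and $\operatorname{dist}(y^*+z,K)$ are at most $\|z\|$, so (2.4) gives $0\le F(z)\le\|z\|^2\omega(\|z\|)$. Moreover, $\Phi(u,y^*+h)-\Psi(u,h)=\nabla_hF^\rho(u,h)$. From (2.2) and (2.6) we obtain (2.5) with

$$
\bar\omega(u)=C\int(\Lambda+\|s\|)^4\,\omega\big((\Lambda+\|s\|)u\big)\rho(s)\,ds .
$$

This tends to zero by dominated convergence. If $\omega(t)=O(t^\alpha)$ near zero, then $\omega(t)\le Ct^\alpha$ for all $t$, because $\omega\le1$. The last assertion follows. □

For (1.2) the integrals can be avoided. Given $u>0$ and a symmetric matrix $Y$, define a linear map on pairs $(a,H)$, consisting of a vector and a symmetric matrix, by

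$$
\mathcal W(u,Y)(a,H)=(a,\Sigma H\Sigma),\qquad \Sigma=(\mathrm{Id}+e^{-Y/u})^{-1/2}. \tag{2.7}
$$

Clearly $\|\mathcal W(u,Y)\|\le1$.

**Lemma 2.3.** *Let $K$ be the cone of problem (1.2), and let $y^*=(0,Y^*)\in K$. Let $Z$ be the orthogonal projector onto $\ker Y^*$, and put $\mathcal Q(a,H)=(a,ZHZ)$.*

*(i) For all $h$, $\operatorname{dist}(y^*+h,K)\le C(\|\mathcal Qh\|+\|h\|^2)$.*

*(ii) Let $\Lambda\ge1$ and $w=(1+e^\Lambda)^{-1}$. If $u$ is sufficiently small and $\|Y-Y^*\|\le\Lambda u$, there is a $(\mathcal Q,w)$-weight $W$ such that*

$$
\|\mathcal W(u,Y)-W\|\le C(\|Y-Y^*\|+u^4),\qquad \|\mathcal W(u,Y)y^*\|\le C(\|Y-Y^*\|^2+u^4).
$$

*Proof.* Choose $\delta>0$ such that all nonzero eigenvalues of $Y^*$ are at most $-\delta$.

(i) Let $h=(a,H)$. For a unit vector $v$, put $v_1=v-Zv$. Then

$$
v^T(Y^*+H)v\le\|ZHZ\|+2\|H\|\|v_1\|-\delta\|v_1\|^2\le\|ZHZ\|+\|H\|^2/\delta .
$$

This bounds every positive eigenvalue of $Y^*+H$, and (i) follows.

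(ii) Let $\Lambda u\le\delta/4$. By Weyl's inequality, each eigenvalue of $Y$ lies in $[-\Lambda u,\Lambda u]$ or in $(-\infty,-3\delta/4]$. Let $\tilde Z$ be the spectral projector of the first group. Integrating the resolvents of $Y$ and $Y^*$ over the circle $|\zeta|=\delta/2$ gives $\|\tilde Z-Z\|\le C\|Y-Y^*\|$.

The symmetric matrix $D=\Sigma\tilde Z+\mathrm{Id}-\tilde Z$ has its eigenvalues in $[\sqrt w,1]$. Hence $W(a,H)=(a,DZHZD)$ is a $(\mathcal Q,w)$-weight. Furthermore,

$$
\Sigma-D\tilde Z=\Sigma(\mathrm{Id}-\tilde Z)=O(e^{-3\delta/(8u)})=O(u^4).
$$

Thus $\Sigma=DZ+O(\|Y-Y^*\|+u^4)$, which gives the first estimate. Since $ZY^*=Y^*Z=0$, we also have

$$
\Sigma Y^*\Sigma=D(\tilde Z-Z)Y^*(\tilde Z-Z)D+O(u^4),
$$

which gives the second. □

Finally we need a standard perturbation estimate. Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, padded with zeros, and put $\sigma_0(A)=\infty$. Fix a singular value decomposition (SVD) of $A$. For $0\le j\le\operatorname{rank}A$, let $A_{[j]}$ retain its first $j$ terms, and let $A_{[j]}^+$ be the Moore–Penrose inverse of $A_{[j]}$.

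**Lemma 2.4.** *Let $P$ be an orthogonal projector of rank $\ell$, and let $\sigma>0$. Suppose that $B=BP$, that $\|Bv\|\ge2\sigma\|Pv\|$ for all $v$, and that $\|A-B\|\le\varepsilon\le\sigma$. Then $\sigma_\ell(A)\ge\sigma$ and $\sigma_{\ell+1}(A)\le\varepsilon$, and for all $b,e$,*

$$
\|A_{[\ell]}^+b-Pe\|\le\sigma^{-1}\big(\|b-Ae\|+2\varepsilon\|e\|\big).
$$

*Proof.* The bounds on the singular values follow from Weyl's inequality. The matrix $\tilde P=A^+_{[\ell]}A$ is an orthogonal projector, and

$$
\|\tilde P(\mathrm{Id}-P)\|=\|A_{[\ell]}^+(A-B)(\mathrm{Id}-P)\|\le\varepsilon/\sigma,
$$

$$
2\sigma\|P(\mathrm{Id}-\tilde P)\|\le\|B(\mathrm{Id}-\tilde P)\|\le\sigma_{\ell+1}(A)+\varepsilon\le2\varepsilon .
$$

Since $\tilde P-P=\tilde P(\mathrm{Id}-P)-(\mathrm{Id}-\tilde P)P$, we get $\|\tilde P-P\|\le2\varepsilon/\sigma$. It remains to write $A^+_{[\ell]}b-Pe=A^+_{[\ell]}(b-Ae)+(\tilde P-P)e$. □

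## 3. Smoothing Newton-like methods

Linearizing the equations $u=0$, $\Phi(u,c(x))=0$ at a point with $u>0$ leads to the linear system $b+Ad=0$, where

$$
A=\Phi_y(u,c(x))\,c'(x),\qquad b=\Phi(u,c(x))-u\Phi_u(u,c(x)). \tag{3.1}
$$

For (1.2) we use instead

$$
A=\mathcal W(u,G(x))\,c'(x),\qquad b=\mathcal W(u,G(x))\,c(x). \tag{3.2}
$$

For (1.1), both choices give the same system:

$$
c_i(x)+\nabla c_i(x)^Td=0\quad(i\in E),\qquad \frac{c_i(x)+\nabla c_i(x)^Td}{1+e^{-c_i(x)/u}}=0\quad(i\in I).
$$

This is the Newton equation of [1] without its perturbation term. It may be inconsistent and rank deficient.

Our merit function is $\psi=\frac12r^2$. It is $C^1$, with $\nabla\psi(x)=c'(x)^TN(c(x))$. If $g=\nabla\psi(x)\ne0$, a *gradient step* moves from $x$ to $x-\lambda g$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$
\psi(x-\lambda g)\le\psi(x)-\tfrac12\lambda\|g\|^2. \tag{3.3}
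$$

We write $r_k=r(x^k)$ and $\Delta x^k=x^{k+1}-x^k$.

**Algorithm 3.1.** (Method for (1.1) and (1.2))

**Step 0:** Choose $x^0\in\mathbb R^n$. Set $R_0=\infty$ and $k=0$.

**Step 1:** Stop if $\nabla\psi(x^k)=0$. Otherwise set $u_k=\sqrt{r_k}$.

**Step 2:** Form $A_k,b_k$ by (3.2) at $(u_k,x^k)$. Let $j_k$ be the number of singular values of $A_k$ that are at least $\sqrt{u_k}$, and put $d^k=-(A_k)^+_{[j_k]}b_k$.

**Step 3:** If

$$
\|d^k\|+2\sqrt{r(x^k+d^k)}\le\min\{u_k,R_k\}, \tag{3.4}
$$

take the *Newton step* $x^{k+1}=x^k+d^k$ and set $R_{k+1}=\infty$. Otherwise take a gradient step, and set

$$
R_{k+1}=\begin{cases}u_k/(k+1),&R_k=\infty,\\ R_k,&R_k<\infty.\end{cases}
$$

**Step 4:** Increase $k$ by one and return to Step 1.

**Algorithm 3.2.** (Method for (1.3))

**Step 0:** Choose $x^0\in\mathbb R^n$. Set $M_0=1$ and $k=0$.

**Step 1:** Stop if $\nabla\psi(x^k)=0$. Otherwise set $u_k=\min\{M_kr_k,\sqrt{r_k}\}$.

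**Step 2:** Form $A_k,b_k$ by (3.1) at $(u_k,x^k)$. Put $d^k(j)=-(A_k)^+_{[j]}b_k$ for $0\le j\le\operatorname{rank}A_k$.

**Step 3:** If some $j$ satisfies

$$
\frac{\|d^k(j)\|}{u_k}+\frac{4\,r(x^k+d^k(j))}{r_k}\le1, \tag{3.5}
$$

take the *Newton step* $x^{k+1}=x^k+d^k(j)$ with the largest such $j$. Otherwise take a gradient step.

**Step 4:** If a gradient step was taken and $\|\Delta x^k\|>\frac12M_k(r_k-r_{k+1})$, set $M_{k+1}=2M_k$. Otherwise set $M_{k+1}=M_k$. Increase $k$ by one and return to Step 1.

**Remark 3.1.** Neither algorithm uses a Lipschitz constant, an error bound constant or an error bound exponent. Each computes one SVD of $A_k$ per iteration. The vectors $d^k(j)$ are partial sums of a single expansion, and the search in (3.5) costs at most $\min\{m,n\}$ evaluations of $r$. For a nondiagonal $G$, evaluating $r$ and $\Sigma$ requires a spectral decomposition of $G$.

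**Lemma 3.1.** *Both algorithms are well defined, and $\{r_k\}$ is decreasing. Every Newton step satisfies*

$$
r_{k+1}\le r_k/4,\qquad \|\Delta x^k\|\le2\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big). \tag{3.6}
$$

*Proof.* If $\nabla\psi(x^k)\neq0$, then $u_k>0$, and (3.3) holds for all small $\lambda$. Each of (3.4) and (3.5) implies $r_{k+1}\le r_k/4$ and $\|\Delta x^k\|\le\sqrt{r_k}$. These two inequalities give (3.6). □

## 4. Convergence analysis

We use two alternative hypotheses at a point $x^*\in S$.

**Assumption 4.1.** The Jacobian $c'$ is Lipschitz near $x^*$, and $\operatorname{dist}(x,S)^2/r(x)\to0$ as $x\to x^*$ with $x\notin S$.

**Assumption 4.2.** There is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa r(x)$ near $x^*$.

Under either assumption,

$$
\eta(x):=\operatorname{dist}(x,S)/\sqrt{r(x)}\to0\quad\text{as }x\to x^*,\ x\notin S.
$$

**Lemma 4.1.** *Let Assumption 4.1 or 4.2 hold at $x^*$. There is a neighborhood $U$ of $x^*$ such that, for $x\in U\setminus S$,*

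$$
\|\nabla\psi(x)\|\ge\frac{r(x)^2}{2\operatorname{dist}(x,S)}, \tag{4.1}
$$

*and the gradient step from $x$ to $x^+$ satisfies*

$$
\|x^+-x\|\le4\,\frac{\operatorname{dist}(x,S)}{r(x)}\big(r(x)-r(x^+)\big)\le8\eta(x)\Big(\sqrt{r(x)}-\sqrt{r(x^+)}\Big). \tag{4.2}
$$

*Proof.* Let $\bar x$ be a point of $S$ nearest to $x$, and put $t=\|x-\bar x\|$ and $v=N(c(x))$. Then $\|v\|=r(x)$. The projection inequality $\langle v,c(\bar x)-\Pi_Kc(x)\rangle\le0$ gives $\langle v,c(x)-c(\bar x)\rangle\ge r(x)^2$. Therefore

$$
t\|\nabla\psi(x)\|\ge\langle v,c'(x)(x-\bar x)\rangle\ge r(x)^2-r(x)\|c(\bar x)-c(x)-c'(x)(\bar x-x)\| .
$$

The last norm is $O(t^2)$ under Assumption 4.1 and $o(t)$ under Assumption 4.2. In both cases it is $o(r(x))$ as $x\to x^*$, which proves (4.1). By (3.3),

$$
\|x^+-x\|\,\|\nabla\psi(x)\|\le r(x)^2-r(x^+)^2\le2r(x)\big(r(x)-r(x^+)\big). \tag{4.3}
$$

Together with (4.1), this proves (4.2). □

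We first establish global convergence.

**Theorem 4.1.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1 or 3.2.*

*(i) Every accumulation point is stationary for $\psi$. In particular, it is a solution if $c'$ has full row rank there.*

*(ii) If $r$ is convex, then $\{x^k\}$ converges to a solution.*

*(iii) If an accumulation point $x^*\in S$ satisfies Assumption 4.1 or 4.2, then $x^k\to x^*$ and, for all large $k$,*

$$
\|x^k-x^*\|\le2\sqrt{r_k}. \tag{4.4}
$$

*Proof.* Write $g^k=\nabla\psi(x^k)$, and let $\lambda_k$ be the step size of a gradient step.

(i) If there are infinitely many Newton steps, then $r_k\to0$, and every accumulation point lies in $S$. Otherwise all late steps are gradient steps, and $\lambda_k\|g^k\|^2\to0$ by (3.3). Suppose that a subsequence converges to a point with gradient $g\ne0$. Along it $\lambda_k\to0$, and $2\lambda_k$ eventually violates (3.3). The mean value theorem gives $-\|g\|^2\ge-\frac12\|g\|^2$ in the limit, a contradiction. If $c'(x)$ has full row rank, then $\nabla\psi(x)=0$ implies $N(c(x))=0$.

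(ii) Let $\bar x\in S$. Since $\psi$ is convex, $\langle g^k,x^k-\bar x\rangle\ge\psi(x^k)$. At a gradient step, $\lambda_k\|g^k\|^2\le2\psi(x^k)$, and so

$$
\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-2\lambda_k\psi(x^k)+\lambda_k^2\|g^k\|^2\le\|x^k-\bar x\|^2 .
$$

The lengths of the Newton steps are summable by (3.6). Hence $\|x^k-\bar x\|$ converges for every $\bar x\in S$. In particular, there is an accumulation point, and it belongs to $S$ by (i) and convexity. Taking this point as $\bar x$ proves (ii).

(iii) Choose a closed ball in $U$, with center $x^*$ and radius $\delta$, on which $\eta\le1/4$. By (3.6) and (4.2), every step from this ball satisfies $\|\Delta x^k\|\le2(\sqrt{r_k}-\sqrt{r_{k+1}})$. There is an index $k_0$ with

$$
\|x^{k_0}-x^*\|+2\sqrt{r_{k_0}}<\delta. \tag{4.5}
$$

By induction and telescoping, all later iterates stay in the ball, and their path has finite length. The limit must be $x^*$. Summing the step lengths from $k$ onwards gives (4.4). □

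We now come to the main result.

**Theorem 4.2.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1 for (1.1) or (1.2). Suppose that it has an accumulation point $x^*\in S$ satisfying Assumption 4.1. Then $x^k\to x^*$, all sufficiently late steps are Newton steps, and*

$$
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).
$$

*Proof.* Convergence follows from Theorem 4.1. Put $e^k=x^k-x^*$, $t_k=\|e^k\|$, $y^*=c(x^*)$ and $J=c'(x^*)$. By (4.4) and the local Lipschitz continuity of $r$, for large $k$,

$$
t_k\le2u_k,\qquad u_k^2=r_k=O(t_k). \tag{4.6}
$$

*Step 1: the trial direction.* Let $\mathcal Q$ be as in Lemma 2.3. Let $P$ be the orthogonal projector onto $(\ker\mathcal QJ)^\perp$, and let $\ell$ be its rank.

By (4.6), Lemma 2.3(ii) applies to $\mathcal W_k=\mathcal W(u_k,G(x^k))$ with a fixed $\Lambda$, and $u_k^4=O(t_k^2)$. We obtain $(\mathcal Q,w)$-weights $W_k$ with

$$
\mathcal W_k-W_k=O(t_k),\qquad \mathcal W_ky^*=O(t_k^2).
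$$

Put $B_k=W_kJ$. Then $B_k=B_kP$, and $\|B_kv\|\ge w\|\mathcal QJv\|\ge2\sigma\|Pv\|$ for some $\sigma>0$ independent of $k$. Since $c'$ is Lipschitz,

$$
A_k-B_k=O(t_k),\qquad b_k-A_ke^k=\mathcal W_k\big(c(x^k)-c'(x^k)e^k\big)=\mathcal W_ky^*+O(t_k^2)=O(t_k^2).
$$

Lemma 2.4 gives $\sigma_\ell(A_k)\ge\sigma$ and $\sigma_{\ell+1}(A_k)=O(t_k)=o(\sqrt{u_k})$. Thus $j_k=\ell$ for large $k$, and the same lemma yields

$$
d^k=-Pe^k+O(t_k^2). \tag{4.7}
$$

Consequently $c(x^k+d^k)=y^*+J(\mathrm{Id}-P)e^k+O(t_k^2)$. Since $\mathcal QJ(\mathrm{Id}-P)=0$, Lemma 2.3(i) gives $r(x^k+d^k)=O(t_k^2)$. So, whether or not $d^k$ is accepted,

$$
\|d^k\|+2\sqrt{r(x^k+d^k)}=O(t_k). \tag{4.8}
$$

*Step 2: there are finitely many gradient steps.* By (4.2), any run of consecutive gradient steps beginning at a large index $k$ has total length at most

$$
8u_k\sup_{i\ge k}\eta(x^i)=o(u_k). \tag{4.9}
$$

Suppose first that all late steps are gradient steps. Then $R_k$ is eventually a positive constant, so the right side of (3.4) is eventually $u_k$. By (4.9), $t_k=o(u_k)$. Then (4.8) shows that (3.4) holds for large $k$, a contradiction. Hence there are infinitely many Newton steps.

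Suppose that there are also infinitely many gradient steps. Then, for infinitely many $k$, step $k-1$ is a Newton step and step $k$ is a gradient step. For such a $k$, let $i>k$ be the index of the next Newton step. We have $R_k=\infty$ and $R_i=u_k/(k+1)$. Using (4.9), (4.4), and the test (3.4) at index $i$, we find

$$
t_k\le\|x^i-x^k\|+\|d^i\|+2\sqrt{r_{i+1}}\le o(u_k)+\frac{u_k}{k+1}=o(u_k).
$$

By (4.8), the test (3.4) holds at every sufficiently large such $k$. This is again a contradiction.

*Step 3: the rate.* For large $k$ we now have, by (4.7),

$$
e^{k+1}=(\mathrm{Id}-P)e^k+\xi^k,\qquad\|\xi^k\|\le C_1t_k^2 .
$$

Also $\sum t_k<\infty$, by (3.6) and (4.6). The recursion gives $Pe^{k+1}=P\xi^k$ and $(\mathrm{Id}-P)(e^{i+1}-e^i)=(\mathrm{Id}-P)\xi^i$. Since $e^i\to0$, it follows that

$$
e^{k+1}=P\xi^k-\sum_{i>k}(\mathrm{Id}-P)\xi^i .
$$

Put $\Theta_k=\sum_{i\ge k}t_i^2$. Then $t_{k+1}\le C_1\Theta_k$. As $\Theta_k$ is decreasing, $t_i\le C_1\Theta_k$ for every $i>k$. Hence, for large $k$,

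$$
\Theta_{k+1}\le C_1\Theta_k\sum_{i>k}t_i\le\tfrac12\Theta_k .
$$

Since $\Theta_k=t_k^2+\Theta_{k+1}$, we obtain $\Theta_k\le2t_k^2$. Therefore $t_{k+1}\le2C_1t_k^2$. □

The next theorem places no restriction on the closed convex set $K$, and needs only continuity of $c'$.

**Theorem 4.3.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.2 for (1.3). Suppose that it has an accumulation point $x^*\in S$ satisfying Assumption 4.2. Then $x^k\to x^*$ and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

*Suppose in addition that, for some $\alpha\in(0,1]$, $c'$ is $\alpha$-Hölder near $x^*$ and the modulus (2.3) at $c(x^*)$ satisfies $\omega(t)=O(t^\alpha)$. Then*

$$
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\alpha}).
$$

*Proof.* Convergence follows from Theorem 4.1. Define $e^k,t_k,y^*,J$ as in the preceding proof, and let $\Lambda\ge1$ bound $\|c'\|$ near $x^*$. All statements below concern large $k$.

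*Step 1: gradient steps reduce the residual linearly.* Let $g=\nabla\psi(x^k)$. Since $\nabla f$ is $1$-Lipschitz and $c'$ is continuous,

$$
\psi(x^k-\lambda g)\le\psi(x^k)-\lambda\|g\|^2+o(1)\,r_k\lambda\|g\|+\tfrac12\Lambda^2\lambda^2\|g\|^2,
$$

uniformly for $\lambda\in(0,1]$. By (4.1), $r_k\le2\kappa\|g\|$. Thus every $\lambda\le1/(2\Lambda^2)$ satisfies (3.3), and the selected step size is at least $1/(4\Lambda^2)$. By (4.3), every gradient step satisfies

$$
r_k-r_{k+1}\ge\beta r_k,\qquad\beta=(32\Lambda^2\kappa^2)^{-1}. \tag{4.10}
$$

*Step 2: the position of the limit.* By (4.2), gradient steps satisfy $\|\Delta x^k\|\le4\kappa(r_k-r_{k+1})$. So $M_k$ is no longer doubled once it reaches $8\kappa$. Hence $M_k$ is eventually a constant $M$, and eventually $u_k=Mr_k$. From then on,

$$
\|\Delta x^k\|\le\begin{cases}\frac12M(r_k-r_{k+1})&\text{at a gradient step},\\ M(r_k-4r_{k+1})&\text{at a Newton step}.\end{cases}
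$$

Summation gives $t_k\le Mr_k=u_k$. Applying this at index $k+1$ gives $t_k\le\|\Delta x^k\|+Mr_{k+1}$. With (4.10), we obtain for both kinds of step

$$
t_k\le u_k-\beta_1r_{k+1},\qquad\beta_1=M\min\{3,\beta/2\}. \tag{4.11}
$$

*Step 3: the trial directions.* Let $Q$, $w$ and $\bar\omega$ be as in Lemma 2.2, and put

$$
\varepsilon_k=\bar\omega(u_k)+\omega(3\Lambda u_k)+\sup_{\|x-x^*\|\le3u_k}\|c'(x)-J\|.
$$

Then $\varepsilon_k\to0$. The vector $h=c(x^k)-y^*$ satisfies $\|h\|\le\Lambda u_k$ and $h=Je^k+O(\varepsilon_ku_k)$. Lemma 2.2 therefore provides $(Q,w)$-weights $W_k$ such that, with $B_k=W_kJ$,

$$
A_k=B_k+O(\varepsilon_k),\qquad b_k=B_ke^k+O(\varepsilon_ku_k). \tag{4.12}
$$

By (2.4) and (4.12), uniformly for $\|d\|\le2u_k$,

$$
r(x^k+d)\le\|QJ(e^k+d)\|+O(\varepsilon_ku_k)\le w^{-1}\|b_k+A_kd\|+O(\varepsilon_ku_k). \tag{4.13}
$$

Let $P$ be the orthogonal projector onto $(\ker QJ)^\perp$, and let $\ell$ be its rank. As in the preceding proof, Lemma 2.4 applies with a fixed $\sigma>0$. It shows that $\hat d=d^k(\ell)$ is defined and equals $-Pe^k+O(\varepsilon_ku_k)$. Since $B_k=B_kP$,

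$$
\|\hat d\|\le t_k+O(\varepsilon_ku_k),\qquad\|b_k+A_k\hat d\|=O(\varepsilon_ku_k). \tag{4.14}
$$

*Step 4: the rate.* Suppose that $\hat d$ satisfies (3.5). Then the algorithm selects some $j\ge\ell$, and $\|d^k(j)\|\le u_k$. The norm $\|b_k+A_kd^k(j)\|$ is nonincreasing in $j$. So (4.13) and (4.14) give $r_{k+1}=O(\varepsilon_ku_k)$.

Suppose instead that $\hat d$ violates (3.5). Then (4.11), (4.13) and (4.14) give

$$
u_k<\|\hat d\|+4M\,r(x^k+\hat d)\le u_k-\beta_1r_{k+1}+O(\varepsilon_ku_k).
$$

Again $r_{k+1}=O(\varepsilon_ku_k)$.

Since $t_{k+1}\le Mr_{k+1}$ and $u_k=Mr_k\le M\Lambda t_k$, we conclude that $t_{k+1}=O(\varepsilon_kt_k)=o(t_k)$. Under the additional hypotheses, $\varepsilon_k=O(u_k^\alpha)=O(t_k^\alpha)$. □

If $K$ is polyhedral, then $\omega$ vanishes near zero, so the additional condition on $\omega$ holds automatically. Both theorems also have local versions, in which nothing is assumed about the iterates.

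**Corollary 4.1.** *Let $\bar x\in S$, and suppose that $\operatorname{dist}(x,S)\le\kappa r(x)^\gamma$ near $\bar x$.*

*(i) For (1.1) or (1.2), let $\gamma>1/2$ and let $c'$ be Lipschitz near $\bar x$. From every starting point sufficiently near $\bar x$, Algorithm 3.1 stops at a solution or converges Q-quadratically to one.*

*(ii) For (1.3), let $\gamma=1$. From every starting point sufficiently near $\bar x$, Algorithm 3.2 stops at a solution or converges Q-superlinearly to one.*

*Proof.* Assumption 4.1 in case (i), or Assumption 4.2 in case (ii), holds at every solution near $\bar x$. Apply the argument for Theorem 4.1(iii) to a small ball centered at $\bar x$. For $x^0$ near $\bar x$, (4.5) holds with $k_0=0$. The iterates therefore stop or converge inside the ball. The final point or limit is stationary, so it is a solution by (4.1). Theorem 4.2 or 4.3 now applies. □

**Remark 4.1.** Theorem 4.3 of [1] concerns $H(u,x)=(u,\Phi(u,c(x)))$, extended continuously and evenly in $u$ in its second component. It assumes that every element of $\partial H(0,x^*)$ has rank $m+1$. This fails at every solution if $I\ne\emptyset$.

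Indeed, let $i\in I$. For $u>0$, the $x$-part of the corresponding row of $H'$ is $\nabla c_i(x)^T/(1+e^{-c_i(x)/u})$. If $\nabla c_i(x^*)=0$, this tends to zero as $(u,x)\to(0,x^*)$. Otherwise choose $x^j\to x^*$ with $c_i(x^j)<0$, and put $u_j=|c_i(x^j)|/j$. Along this sequence it again tends to zero. Since $H'$ is locally bounded, some element of $\partial H(0,x^*)$ has this row proportional to its first row $(1,0,\dots,0)$.

## 5. Sharpness and concluding remarks

We first check that Assumption 4.1 goes beyond the Lipschitz error bound, even for polynomial instances of (1.1).

**Example 5.1.** Consider the three inequalities

$$
-x_1\le0,\qquad x_2-x_1^3\le0,\qquad x_1x_2\le0
$$

in $\mathbb R^2$. Their solution set is $S=\{x:x_1\ge0,\ x_2\le0\}$. At $x=(t,t^3)$ with $t>0$, we have $\operatorname{dist}(x,S)=t^3$ and $r(x)=t^4$. So (1.4) fails at the origin.

On the other hand, $\max\{0,-x_1\}\le r(x)$ for all $x$. Suppose that $x_2>0$. If $x_1^3\le x_2/2$, then $x_2\le2r(x)$. Otherwise $r(x)\ge x_1x_2\ge2^{-1/3}x_2^{4/3}$. Hence $\operatorname{dist}(x,S)=O(r(x)^{3/4})$ near the origin, and Corollary 4.1(i) applies.

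Next we show that the little $o$ in Assumption 4.1 cannot be replaced by $O$. By a *deterministic local method* we mean a rule that selects points $x^0,x^1,\dots$, where $x^k$ depends only on the germs of $c$ at $x^0,\dots,x^{k-1}$. Such a rule may use all derivatives that exist at those points. A method that stops is regarded as repeating its output. The proof is a resisting-oracle construction in the manner of [18].

**Theorem 5.1.** *There is $\theta\in(0,1)$ with the following property. For every deterministic local method, there is a convex function $c:\mathbb R\to\mathbb R$ with Lipschitz derivative such that the inequality $c(x)\le0$ has a unique solution $x^*$, and*

$$
|x-x^*|^2\le2r(x)\quad\text{for all }x,\qquad |x^k-x^*|\ge\theta^{k+1}\quad\text{for all }k .
$$

*Proof.* Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $0<\theta\le1/6$ and $h_k=\theta^k$. We construct points $a_k$ and smooth functions $q_k$ such that

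$$
q_k(x)=(x-a_k)^2\quad\text{on }\Omega_k=[a_k-h_k,a_k+h_k].
$$

Start with $a_0=0$ and $q_0(x)=x^2$.

Let $x^k$ be the point that the method selects from the germs of $q_k$ at $x^0,\dots,x^{k-1}$. Choose $a_{k+1}=a_k\pm2h_{k+1}$ so that $|x^k-a_{k+1}|\ge2h_{k+1}$, and set

$$
q_{k+1}(x)=q_k(x)+\chi\Big(\frac{x-a_k}{h_k}\Big)\big[(x-a_{k+1})^2-(x-a_k)^2\big].
$$

Since $\theta\le1/6$, the interval $\Omega_{k+1}$ lies in $[a_k-h_k/2,a_k+h_k/2]$. So $q_{k+1}$ has the required form there.

The bracket is affine, with slope $\pm4\theta h_k$, and its absolute value on $\Omega_k$ is at most $5\theta h_k^2$. Hence, for $j=0,1,2$, the $j$-th derivative of $q_{k+1}-q_k$ is bounded by $C_\chi\theta h_k^{2-j}$, where $C_\chi$ depends only on $\chi$. Choose $\theta$ so that $C_\chi\theta\le1$. The correction is supported in $\Omega_k$, where $q_k''=2$. By induction, $1\le q_k''\le3$ everywhere.

The corrections and their first derivatives are uniformly summable. Thus $q_k$ converges to a $C^1$ function $c$, and all difference quotients of $c'$ lie in $[1,3]$. The common point $x^*$ of the intervals $\Omega_k$ satisfies $c(x^*)=c'(x^*)=0$. Therefore $r(x)=c(x)\ge\frac12(x-x^*)^2$.

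Finally, $c=q_k$ outside the closed interval $\Omega_k$, which contains none of $x^0,\dots,x^{k-1}$. So the method, applied to $c$, selects exactly the points $x^k$. Since $x^*\in\Omega_{k+1}$, we have $|x^k-x^*|\ge h_{k+1}$. □

To conclude, for systems (1.1) and (1.2) with Lipschitz Jacobian, condition (1.5) at the limit gives Q-quadratic convergence with one linear system per iteration. Its big-$O$ version does not even permit a general superlinear guarantee. Under (1.4), Q-superlinear convergence extends to every closed convex set and to $C^1$ data.

These rates are asymptotic. Their constants depend on the limit point, and we do not bound the number of iterations that precede the fast phase. For a general set $K$, the cost of evaluating (2.1) and its derivatives is not counted; for (1.1) and (1.2), Algorithm 3.1 involves no integrals. No numerical experiments are reported here.
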